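**• LETTER •**

Claude

*Autonomous unpublished manuscript*

# Optimal deterministic hidden layers for the hinge loss: saturation at smoothness 3/2 under square-integrable densities

Dear editor,

Fixing the hidden layer of a network in advance makes its training convex. Deterministic hidden parameters give almost optimal least-squares rates [2] and optimal Sobolev approximation [3, 4]. Yu et al. [1] combined such a layer with the unregularized hinge loss. For square-integrable input densities and regression functions in $W_2^r$, $r\le (d+1)/2$, they stated an excess misclassification bound of order $(m/\log m)^{-r/(2r+d)}$, using $m$ samples and $N\asymp m^{d/(2r+d)}$ neurons. Up to a logarithm, this is $N^{-r/d}$.

We determine how much can be gained by choosing a better hidden layer. For square-integrable densities and $r\ne3/2$, the best worst-case error of population hinge minimization, over all deterministic $N$-dimensional feature spaces with an output bias, has order $N^{-\min\{r,3/2\}/d}$. Histograms already attain it, so no choice of activation, depth or hidden parameters improves the order. For finite-precision features, the lower bound also holds for the empirical minimizer once $m$ exceeds $N^{1+3/d}$ by a logarithmic and a precision factor. Hence the bound of [1] cannot hold uniformly over a Sobolev ball when $r>3/2$. A suitably randomized layer does pass the barrier on Hölder classes.

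Hinge minimization is known to fail for the identity feature map [5, 6]. The closest result covering all feature maps is due to Daniely et al. [7]. It bounds the agnostic approximation ratio for large-margin halfspaces in growing dimension, without a smoothness requirement on the regression function. Like them, we select a direction by averaging and adapt the distribution to the features. Kamath et al. [8] study the dimension needed to represent a class, and separate randomized from exact deterministic embeddings in that sense. Our obstruction is of a different kind, because it persists when the feature space contains the regression function exactly.

***The model.*** Let $d\ge2$ and $X=[0,1]^d$. The samples $D=\{(x_i,y_i)\}_{i=1}^m$ are drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$, with input density $p$ and regression function $f_\rho(x)=\mathbf E[y|x]$. The distortion $D_{\rho_X}$ of [1], the norm of the identity map $L^2\to L^1_{\rho_X}$, equals $\|p\|_2$. With $\operatorname{sign}0=1$, the excess misclassification error of $f$ is
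$$\Delta(f)=\int_X|f_\rho|\,\mathbf 1[\operatorname{sign}f\ne\operatorname{sign}f_\rho]\,p .$$

A *feature space* is a linear space $\mathcal H$ of bounded measurable functions, of dimension at most $N$, where $N\ge2$. The estimator is any
$$f_D\in\arg\min_{f\in\mathcal H}\mathcal E_D(f),\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m(1-y_if(x_i))_+ .\tag{1}$$
Write $\mathcal E(f)=\mathbf E(1-yf(x))_+$. We call $f\in\mathcal H$ an *$\eta$-minimizer* if $\mathcal E(f)\le\inf_{\mathcal H}\mathcal E+\eta$. The error of population hinge minimization is
$$\Delta(\mathcal H,\rho)=\lim_{\eta\downarrow0}\ \sup\{\Delta(f): f\text{ is an }\eta\text{-minimizer}\}.$$

We call $\mathcal H$ *$\kappa$-nondegenerate* if some $f_0\in\mathcal H$ satisfies $1/2\le f_0\le1$ on a set of measure $\kappa$. An output bias gives $\kappa=1$. The spans of the first $N$ elements of any fixed dictionary, whose first element is not a.e. zero, share one $\kappa>0$.

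***Theoretical behaviors.*** Throughout, $c,C>0$ depend only on $d,r,\kappa$, and $c_d,C_d$ only on $d$. The main result is the following lower bound, proved in Appendixes A and B.

**Theorem 1.** Let $r>0$ and let $\mathcal H$ be a $\kappa$-nondegenerate feature space. Consider either of the two cases

(a) $\|p\|_2\le2\kappa^{-1/2}$ and $\eta=cN^{-3/(2d)}$;

(b) $\|p\|_\infty\le4/\kappa$ and $\eta=cN^{-\max\{4,d+1\}/(2d)}$.

There is a distribution $\rho$, depending on $\mathcal H$ and obeying the density bound, for which every $\eta$-minimizer satisfies $\Delta(f)\ge\eta$. Moreover, $f_\rho\in C^\infty$, its $W_2^r$ and Hölder $C^r$ norms are at most one, and a halfspace is a Bayes classifier.

When $1\in\mathcal H$, these regression functions can be taken from one fixed space of dimension $d+1$, on which population least squares has no error.

Now let $\mathcal P_q^r=\{\rho:\|p\|_q\le4,\ \|f_\rho\|_{W_2^r(X)}\le1\}$ and
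$$\Lambda_N(r,q)=\inf_{1\in\mathcal H,\ \dim\mathcal H\le N}\ \sup_{\rho\in\mathcal P_q^r}\Delta(\mathcal H,\rho).$$
Appendix C gives the matching upper bounds.

**Theorem 2.** For $r>0$,
$$\Lambda_N(r,2)\asymp N^{-\min\{r,3/2\}/d}\quad (r\ne3/2),$$
$$\Lambda_N(r,\infty)\asymp N^{-\min\{r,2\}/d}\quad (r\ne2,\ d\le3).$$
Piecewise constant functions on a uniform grid attain both orders. For them, $\mathbf E\Delta(f_D)$ obeys the same upper bounds with $\sqrt{N/m}$ added.

The term $\sqrt{N/m}$ falls below $N^{-3/(2d)}$ at $m=N^{1+3/d}$. Appendix D proves the lower bound from almost the same sample size.

**Theorem 3.** Let $\mathcal H$ be $\kappa$-nondegenerate and spanned by $N$ functions with values in $2^{-\beta}\mathbb Z\cap[-1,1]$, $\beta\in\mathbb N$. There is a distribution as in Theorem 1(a) such that, for every $m\ge2$, with probability at least
$$1-C\left(\frac{N^{1+3/d}(\beta+\log N)\log m}{m}\right)^{1/2},$$
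every solution of (1) satisfies $\Delta(f_D)\ge cN^{-3/(2d)}$.

Consider the model of [1], with the thresholds $b_k=-1/2+k/\ell$ of [2]. Take the Heaviside activation, or any sigmoid with values in $2^{-\beta}\mathbb Z\cap[0,1]$ and $\beta=O(\log m)$. For large $m$, a neuron with threshold $b_1$ is close to one on $X\cap\{|x|\le1/4\}$, so $\kappa$ depends only on $d$. If $r>3/2$ and $N\asymp m^{d/(2r+d)}$, Theorem 3 gives
$$\Delta(f_D)\ge c\,m^{-\frac{3/2}{2r+d}}$$
with probability tending to one. Thus [1, Theorem 1] fails for $3/2<r\le(d+1)/2$ if its constant is uniform over the unit Sobolev ball. This range is nonempty for $d\ge3$.

Appendix E shows that it matters that the features are deterministic.

**Theorem 4.** Let $\mathcal V\ni1$ be a feature space and $\varepsilon>0$. There is a random positive piecewise constant function $s$ such that $s\mathcal V$ is $\frac12$-nondegenerate with probability at least $1-\varepsilon$, and, for every fixed $\rho$ with $\|p\|_2\le4$,
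$$\mathbf E_s\,\Delta(s\mathcal V,\rho)\le\sqrt2\inf_{v\in\mathcal V}\|v-f_\rho\|_{L^2_{\rho_X}}+\varepsilon .$$

Piecewise polynomials therefore give expected error $O(N^{-r/d})$ on the unit ball of $C^r$, for every $r$. Yet each $\frac12$-nondegenerate realization of the layer has worst-case error at least $cN^{-3/(2d)}$ on the same class.

***Conclusion.*** Under the density assumption of [1], smoothness beyond $3/2$ does not improve the worst-case population error of the hinge loss on nondegenerate deterministic layers of a given width. We have not determined the exact order at the two excluded values of $r$, or the saturation exponent for bounded densities when $d\ge4$. Theorem 3 also leaves open the sample behavior of layers with $N^{1+3/d}\gtrsim m$.

## Appendix A. A poorly resolved direction

Every feature space has a direction in which it responds weakly to slabs much thinner than $N^{-1/d}$. The proof combines the reweighting of [9] with the Bessel–Plancherel argument of [10].

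**Lemma 1.** Let $G\subset X$ have measure $|G|\ge0.3\kappa$. There are $G_1\subset G$ with $|G_1|\ge|G|/2$ and a unit vector $\omega$ with the following property. Let $I_1,\dots,I_n$ be the intersections of $G_1$ with disjoint slabs of width $\delta$ and normal $\omega$. Then there are functions $w_j$ on $G$ such that
$$\int_{I_j}v=\int_Gw_jv\quad(v\in\mathcal H),\qquad \sum_j\|w_j\|_2^2\le C_d\,\delta N^{1/d},\qquad \|w_j\|_\infty\le C\sqrt{N\delta}.\tag{A1}$$

*Proof.* Put $T=2N/|G|$. We first find $\mu:G\to[0,1]$ with
$$|\{\mu<1\}|\le|G|/2,\qquad \mu(x)v(x)^2\le T\int_G\mu v^2\quad(v\in\mathcal H).\tag{A2}$$
Let $\phi$ be a vector of basis functions. For $\tau>0$, set
$$K_{\mu,\tau}(x)=\phi(x)^{\mathsf T}\Big(\tau I+\int_G\mu\phi\phi^{\mathsf T}\Big)^{-1}\phi(x).$$
The map $\mu\mapsto\min\{1,T/K_{\mu,\tau}\}$ is nondecreasing in $\mu$ and in $\tau$. Its iterates from $\mu=1$ therefore decrease to a fixed point $\mu_\tau$, which is nondecreasing in $\tau$.

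Taking a trace gives $\int_G\mu_\tau K_{\mu_\tau,\tau}\le N$. The integrand equals $T$ where $\mu_\tau<1$, so that set has measure at most $N/T$. For $v=a^{\mathsf T}\phi$, Cauchy–Schwarz gives $\mu_\tau v^2\le T(\tau|a|^2+\int_G\mu_\tau v^2)$. Letting $\tau\downarrow0$ proves (A2).

Let $G_1=\{\mu=1\}$. Take an orthonormal basis $\varphi_k$ of $\mathcal H$ in $L^2(G,\mu\,dx)$, modulo null functions. Put $\psi_k=\mathbf 1_{G_1}\varphi_k$ and $\Theta=\sum_k|\widehat\psi_k|^2$. Bessel's inequality gives $\Theta\le C_d$, and Plancherel's identity gives $\int\Theta\le C_dN$. Splitting the integral at $|\xi|=N^{1/d}$, we obtain
$$\int_{\mathbb S^{d-1}}\int_{\mathbb R}\Theta(t\omega)\,dt\,d\omega=2\int_{\mathbb R^d}\Theta(\xi)|\xi|^{1-d}d\xi\le C_dN^{1/d}.$$
Fix $\omega$ with $\int\Theta(t\omega)dt\le C_dN^{1/d}$. The marginal of $\psi_k$ in direction $\omega$ has Fourier transform $\widehat\psi_k(t\omega)$. Cauchy–Schwarz on each slab and Plancherel's identity yield
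$$\sum_{j,k}\Big(\int_{I_j}\varphi_k\Big)^2\le C_d\,\delta N^{1/d}.$$

Set $w_j=\mu\sum_k(\int_{I_j}\varphi_k)\varphi_k$, which is $\mu$ times the orthogonal projection of $\mathbf 1_{I_j}$ onto $\mathcal H$. This gives the first two assertions of (A1). By (A2), $\|w_j\|_\infty^2\le T|I_j|\le CN\delta$. ∎

## Appendix B. Proof of Theorem 1

We sweep a hyperplane across $X$ in the direction $\omega$. At each position, the input density is used to keep the minimizer from moving away from the Bayes label. The values at a typical point then have bounded variation over the whole sweep. By Lemma 1, such a sequence cannot change sign on most of each slab as the hyperplane passes it.

Let $\pi z=\max\{-1,\min\{z,1\}\}$, and write the conditional hinge loss as
$$L_a(z)=\tfrac{1+a}2(1-z)_++\tfrac{1-a}2(1+z)_+ .$$
Its slopes on $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$ are $-\frac{1+a}2$, $-a$ and $\frac{1-a}2$. We have $L_0\ge1$ and $|L_a(z)-L_{a'}(z)|\le|a-a'||z|$. Also $L_a(z)\ge|z|/3$ for $|a|\le1/3$.

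**Step 1. Geometry.** Take a set of measure $\kappa$ on which $1/2\le f_0\le1$. Cut it into three parts of equal measure by two hyperplanes orthogonal to the first axis. These hyperplanes are at least $\kappa/3$ apart. Let $F$ and $G$ be any subsets of the two outer parts, each of measure at least $0.3\kappa$. Appendix D uses this freedom.

Choose a smooth function $0\le\chi\le1$ of the first coordinate, equal to $0$ on $F$ and $1$ on $G$, with derivatives bounded in terms of $\kappa$. Fix $\gamma=\gamma(d,r,\kappa)\in(0,1]$ so that all functions
$$\gamma\chi(x)(\omega\cdot x-t),\qquad|\omega|=1,\quad |t|\le\sqrt d+1,$$
are bounded by $1/3$ and have $W_2^r$ and $C^r$ norms at most one.

Take $G_1$ and $\omega$ from Lemma 1. Let $\varepsilon=\varepsilon(d,\kappa)\in(0,1)$ be a small number, fixed in Step 4. Put $\delta=c_d\varepsilon^2N^{-1/d}\le1/12$, so that the sum in (A1) is at most $\varepsilon^2$. Set
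$$n=\lceil2\sqrt d/(3\delta)\rceil+1,\qquad t_j=t_0+3j\delta,\qquad g_j(x)=\gamma\chi(x)(\omega\cdot x-t_j),$$
$$I_j=\{x\in G_1:t_{j-1}+\delta\le\omega\cdot x<t_j-\delta\},\qquad1\le j\le n .$$
For one of the choices $t_0=-\sqrt d-i\delta$, $i=1,2,3$, we have $\sum_j|I_j|\ge|G_1|/3\ge\kappa/20$. Fix that choice, and define on $G$
$$\bar w=\max_j|w_j|,\qquad\lambda_j(x)=\bar w(x)+\frac1{|\omega\cdot x-t_j|+\delta}.$$
Note that $n\delta\le C_d$ and $1+\bar w\le C_d\lambda_j$. Let $\zeta_j(x)$ be $1$ if $\omega\cdot x\ge t_j+\delta$, be $-1$ if $\omega\cdot x<t_j-\delta$, and be $0$ otherwise.

**Step 2. The sweep.** Given $f_{j-1}\in\mathcal H$, put
$$h_j=(1-\delta)f_{j-1},\qquad E_j=\{x\in I_j:|h_j(x)|\le1\}.$$
For each $x\in G$, define two convex functions of $z$, both vanishing at $z=h_j(x)$:
$$e_j(z)=\big(\min\{\zeta_jh_j,1\}-\zeta_jz\big)_+,\qquad o_j(z)=\operatorname{dist}\big(z,[\min\{-1,h_j\},\max\{1,h_j\}]\big).$$
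The first penalizes movement away from the label. The second penalizes new overshoot beyond $[-1,1]$. With parameters $A,\Gamma\ge1$, let
$$B_j(f)=\Gamma\int_FL_0(f)+\int_GL_{g_j}(f),\qquad U_j(f)=\int_G\big(e_j(f)+\lambda_jo_j(f)\big),$$
and let $f_j$ minimize over $\mathcal H$ the functional
$$J_j(f)=B_j(f)+\int_{E_j}\big(\delta^{-1}L_{g_j}(f)+\pi f\big)+AU_j(f).\tag{B1}$$

On $E_j$ we have $-2\delta\le g_j\le-\gamma\delta$. The middle integrand therefore has negative slope below $-1$, slope in $[1,3]$ on $(-1,1)$, and slope at least $6$ above $1$. Hence $J_j$ is convex. It is coercive modulo functions vanishing a.e. on $F\cup G$, so $f_j$ exists.

At $h_j$, the middle integrand exceeds its minimum by at most $6$. Thus $J_j(f_j)\le J_j(h_j)$ gives
$$B_j(f_j)+AU_j(f_j)\le B_j(h_j)+6|I_j|\le B_{j-1}(f_{j-1})+4\delta\int_G|f_{j-1}|+6|I_j|.\tag{B2}$$
Here we used $L_0((1-\delta)z)\le L_0(z)$ and $|g_j-g_{j-1}|\le3\delta$.

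Abbreviate $\bar e_j=e_j(f_j)$, $\bar o_j=o_j(f_j)$ and $Z=\sum_j(\bar e_j+\lambda_j\bar o_j)$. On $G$,
$$|f_j|\le\max\{1,|h_j|\}+\bar o_j,\tag{B3}$$
so $|f_j|\le1+\sum_i\bar o_i\le1+C_dZ$. Also $B_0(f_0)\le\Gamma|F|+2$ and $B_n(f_n)\ge\Gamma|F|$. Summing (B2) gives $A\int_GZ\le C_d(1+\int_GZ)$. With $A=C_d(1+1/\varepsilon)$, we obtain, for every $\Gamma$,
$$\int_GZ\le\varepsilon.\tag{B4}$$

**Step 3. Pointwise estimates.** Put $u_j=\pi f_{j-1}-\pi f_j$ and $u_j'=f_{j-1}-f_j-u_j$.

(i) *On $I_j$, $\pi f_{j-1}\ge c_d-Z$.* For $i<j$ we have $\zeta_i=1$ on $I_j$. Therefore
$$\min\{f_i,1\}\ge(1-\delta)\min\{f_{i-1},1\}-\bar e_i .$$
Iterate from $f_0\ge1/2$, using $n\delta\le C_d$.

(ii) *On $I_j\setminus E_j$, $Z\ge1/3$.* Since $|h_1|\le1$, there is a last index $k<j$ with $|h_k|\le1$. For $k\le i<j$ we have $|f_i|>1$, so (B3) gives
$$|h_{i+1}|\le\max\{1,|h_i|\}+\bar o_i-\delta .$$
Summing, and using $|h_j|>1$, gives $\sum_{i=k}^{j-1}\bar o_i>(j-k)\delta$. On $I_j$, each of these indices has $\lambda_i\ge1/(3(j-k)\delta)$, which proves the claim.

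(iii) *On $G$, $\sum_j|u_j|\le C_d+2Z$.* Since $|\pi h_j-\pi f_{j-1}|\le\delta$, the definition of $e_j$ gives $\zeta_ju_j\le\delta+\bar e_j$. For fixed $x$, the sequence $\zeta_j$ is nonincreasing and vanishes at most once. On each of its two nonzero runs, $\sum u_j$ telescopes to a number in $[-2,2]$, and $|u_j|=2(\zeta_ju_j)_+-\zeta_ju_j$. Hence $\sum_j|u_j|\le6+2n\delta+2Z$.

(iv) *On $G$, $\sum_j|u'_j|\le4\sum_j\bar o_j$.* The nonnegative sequences $(f_j-1)_+$ and $(-f_j-1)_+$ start at zero and increase by at most $\bar o_j$ at step $j$. Each has total variation at most $2\sum_j\bar o_j$, and their difference is $f_j-\pi f_j$.

**Step 4. One slab is misclassified.** By (iii), (B4) and $|u_j|\le2$, we have $\sum_j\|u_j\|_{L^2(G)}^2\le C_d$. Apply (A1) to $u_j+u_j'\in\mathcal H$. Cauchy–Schwarz, (iv) and (B4) give
$$\sum_j\int_{I_j}u_j=\sum_j\int_Gw_ju_j+\sum_j\int_G(w_j-\mathbf 1_{I_j})u_j'\le C_d\varepsilon+4\int_G(1+\bar w)\sum_j\bar o_j\le C_d\varepsilon.$$
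By (ii), $\sum_j|I_j\setminus E_j|\le3\varepsilon$. Together with (i), this yields
$$\sum_j\int_{E_j}\pi f_j\ge c_d\kappa-C_d\varepsilon .$$
Fix $\varepsilon$ so that the right side is at least $c_d\kappa/2$. Since $n\delta\le C_d$, some index $j$ satisfies
$$\int_{E_j}\pi f_j\ge2c_1\delta,\qquad c_1=c_1(d,\kappa)>0.\tag{B5}$$

**Step 5. Replacing the penalty by a density.** Fix this $j$. The subdifferential of $U_j$ at $f_j$ consists of the functionals
$$v\mapsto\int_G(\xi+\lambda_j\xi')v,$$
where $\xi\in\partial e_j(f_j)$ and $\xi'\in\partial o_j(f_j)$ are measurable selections. Indeed, this set is compact and convex, and its support function is the directional derivative of $U_j$. By the sum rule for subdifferentials, there are selections for which $f_j$ still minimizes (B1) when $U_j$ is replaced by this linear functional. Both selections are bounded by one.

If $\xi'>0$, then $f_j\ge1$, where the right slope of $L_{g_j}$ is at least $1/3$. The case $\xi'<0$ is symmetric. If $\xi\ne0$ and $\zeta_j=1$, then $\xi<0$ and $f_j\le1$, where the left slope of $L_{g_j}$ is at most $-|g_j|$. The case $\zeta_j=-1$ is symmetric, and $\xi=0$ where $\zeta_j=0$. Moreover, $1/|g_j|\le2\lambda_j/\gamma$ where $\zeta_j\neq0$.

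As $\partial L_{g_j}(f_j)$ is convex, there is consequently a measurable function $p_1$ on $G$ with
$$A(\xi+\lambda_j\xi')\in p_1\,\partial L_{g_j}(f_j),\qquad0\le p_1\le A(2/\gamma+3)\lambda_j .$$
Set $\tilde p=\Gamma\mathbf 1_F+(1+p_1)\mathbf 1_G+\delta^{-1}\mathbf 1_{E_j}$. The subgradient inequality shows that
$$f_j\ \text{ minimizes }\ \int_X\tilde p\,L_{g_j}(f)+\int_{E_j}\pi f\ \text{ over }\mathcal H.\tag{B6}$$
On $G$ we have $1\le\tilde p\le C\lambda_j$. By (A1), with constants independent of $\Gamma$,
$$\|\tilde p\|_{L^1(G)}\le C\log(1/\delta),\quad\|\tilde p\|_{L^2(G)}\le C\delta^{-1/2},\quad\|\tilde p\|_{L^\infty(G)}\le C(\delta^{-1}+\sqrt{N\delta}).\tag{B7}$$

**Step 6. Normalization.** Define $\rho$ by $p=\tilde p/\|\tilde p\|_1$ and $f_\rho=g_j$. If $f$ is a $(c_1\delta/\|\tilde p\|_1)$-minimizer, then (B5) and (B6) imply
$$|E_j\cap\{f>0\}|\ge\int_{E_j}\pi f\ge c_1\delta .$$
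On $E_j$ we have $f_\rho<0$ and $\tilde p|f_\rho|\ge\gamma$. Therefore $\Delta(f)\ge\gamma c_1\delta/\|\tilde p\|_1$.

For (a), take $\Gamma=C'\delta^{-1/2}$ with $C'$ large. Then
$$\|p\|_2\le|F|^{-1/2}+\frac{\|\tilde p\|_{L^2(G)}}{\Gamma|F|}\le2\kappa^{-1/2}.$$
For (b), take $\Gamma=C'(\delta^{-1}+\sqrt{N\delta})\ge\|\tilde p\|_{L^\infty(G)}$, so that $\|p\|_\infty\le1/|F|\le4/\kappa$. In both cases $\|\tilde p\|_1\le C\Gamma$, and $\eta=c\delta/\Gamma$ has the stated order. ∎

## Appendix C. Proof of Theorem 2

The upper bound uses the alternation of slopes at consecutive sign changes, an idea from the regularity theory of positive parts [11].

**Lemma 2.** Let $f$ be supported in a fixed ball, with $\|f\|_{W_2^r(\mathbb R^d)}\le C$. Put $f^z=f(\cdot+z)-f$ and $S_z=\{\operatorname{sign}f(\cdot+z)\ne\operatorname{sign}f\}$. For $\nu\in\{1,2\}$, $r\ne1+1/\nu$ and $0<|z|\le\sqrt d$,
$$\|f^z\|_{L^\nu(S_z)}\le C|z|^{\min\{r,1+1/\nu\}}.$$

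*Proof.* For $r\le1$, use $\|f^z\|_\nu\le C|z|^r$. Let $r>1$. Write $V_\nu(b)=\sup(\sum_i|b(t_{i+1})-b(t_i)|^\nu)^{1/\nu}$, where the supremum is over increasing sequences. For smooth $b$,
$$V_1(b)\le\|b'\|_1,\qquad V_2(b)^2\le4\|b\|_2\|b'\|_2 .$$
The second bound follows from $|u-v|^2\le2\big|u|u|-v|v|\big|$.

Along a progression $x+\mathbb Zz$, the values of $f^z$ at consecutive points of $S_z$ alternate in sign, and $f^z$ eventually vanishes. The sum of $|f^z|^\nu$ over these points is therefore at most the $\nu$th power of $V_\nu(f^z)$ along the progression.

Take a Littlewood–Paley decomposition $f=\sum_{k\ge0}f_k$. Then $\|f_k\|_\nu\le C2^{-kr}$, where compact support is used for $\nu=1$. Bernstein's inequality gives
$$\|f_k^z\|_\nu+2^{-k}\|\nabla f_k^z\|_\nu\le C2^{-kr}\min\{1,2^k|z|\}.$$
Each line parallel to $z$ carries a family of progressions parametrized by an interval of length $|z|$. Integrating over the progressions and applying Minkowski's inequality, we get
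$$\|f^z\|_{L^\nu(S_z)}\le C|z|^{1/\nu}\sum_{k\ge0}2^{k(1/\nu-r)}\min\{1,2^k|z|\}\le C|z|^{\min\{r,1+1/\nu\}}.\qquad∎$$

*Upper bounds.* Split $X$ into $\ell^d$ equal cubes $Q$, with $\ell=\lfloor N^{1/d}\rfloor$, and put $a_Q=\int_Qf_\rho p$. For small $\eta$, every piecewise constant $\eta$-minimizer has the sign of $a_Q$ whenever $a_Q\ne0$. It thus uses a best constant label on every cube.

Let $M_Q\subset Q$ be the set where $\operatorname{sign}f_\rho$ takes its less frequent value in Lebesgue measure. Then $\Delta(\mathcal H,\rho)\le\sum_Q\int_{M_Q}|f_\rho|p$. Extend $f_\rho$ to a function $f$ as in Lemma 2. For $x\in M_Q$ and $x'\in Q\setminus M_Q$, we have $|f(x)|\le|f(x')-f(x)|$. Averaging over $x'$ gives
$$\sum_Q\int_{M_Q}|f|^\nu\le2\ell^d\int_{|z|\le\sqrt d/\ell}\|f^z\|_{L^\nu(S_z)}^\nu dz .$$
Lemma 2 and Hölder's inequality, with $1/\nu+1/q=1$, prove both upper bounds.

An empirical minimizer has the sign of $\hat a_Q=m^{-1}\sum_iy_i\mathbf 1_Q(x_i)$ whenever this is nonzero. Its additional error is at most $\sum_Q|\hat a_Q-a_Q|$, whose mean is at most $\sum_Q\sqrt{\rho_X(Q)/m}\le\sqrt{N/m}$.

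*Lower bounds.* Above the critical smoothness, apply Theorem 1 with $\kappa=1$. It remains to prove the bound $cN^{-r/d}$, which follows from a standard counting argument.

Take $p=1$ and a grid of $M=\ell^d\asymp N$ cubes with lower corners $z_i$. Put
$$f_\rho(x)=c\,\ell^{-r}\sum_i\theta_i\varphi(\ell(x-z_i)),$$
where $\theta_i$ are independent uniform signs and $0\le\varphi\in C_c^\infty((0,1)^d)$ is fixed and nonzero. For small $c$, these distributions belong to $\mathcal P^r_q$.

For each $z\in(0,1)^d$, the space $\mathcal H$ has at most $(eM/N)^N$ sign patterns on the points $z_i+z/\ell$. A given pattern differs from $\theta$ in fewer than $M/4$ places with probability at most $e^{-M/8}$. If $M/N$ is a large constant, then with probability at least $1/2$ all patterns differ from $\theta$ in at least $M/4$ places. Integration over $z$ gives $\mathbf E_\theta\inf_{\mathcal H}\Delta\ge c\ell^{-r}$. ∎

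## Appendix D. Proof of Theorem 3

We use the following theorem of Dunagan and Vempala [12]. Let $W$ be a random vector in $\{1,\dots,2^b\}^k$ and $0<\alpha<1$. There is a set $S$ with $\mathbf P(W\in S)\ge1-\alpha$ such that, for all $a\in\mathbb R^k$,
$$\max_{w\in S}(a\cdot w)^2\le O\Big(\frac k\alpha\Big(b+\log\frac k\alpha\Big)\Big)\,\mathbf E[(a\cdot W)^2\mid W\in S].$$

Scale and shift the features to positive integers, and append a constant coordinate. Apply the theorem with $\alpha=1/10$ to the uniform distribution on each outer part in Step 1. We obtain admissible sets $F,G$ such that, for $v\in\mathcal H$,
$$\sup_Fv^2\le T\int_Fv^2,\qquad\sup_Gv^2\le T\int_Gv^2,\qquad T=CN(\beta+\log N).\tag{D1}$$

Let $\theta_i$ be independent uniform signs. The next lemma uses a projection argument from [13].

**Lemma 3.** Let $V$ be a finite-dimensional space with $\sup v^2\le T'\int v^2d\rho_X$ for all $v\in V$, where $T'\ge1$. If $m\ge2$ and $m\ge C_0T'\log m$, for an absolute constant $C_0$, then
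$$R:=\mathbf E\sup_{v\in V,\ \int|v|d\rho_X\le1}\Big|\frac1m\sum_i\theta_iv(x_i)\Big|\le C\sqrt{\frac{T'\log m}m}.$$

*Proof.* The hypothesis gives $\dim V\le T'$, and $\sup|v|\le T'$ on the unit ball of $L^1_{\rho_X}$. By the matrix Chernoff bound [14, Theorem 1.1], outside an event of probability at most $T'e^{-m/(8T')}\le m^{-2}$,
$$\frac1m\sum_iv(x_i)^2\ge\frac12\int v^2d\rho_X\qquad(v\in V).$$
In that case the orthogonal projection $\Pi$ of $\mathbb R^m$ onto $\{(v(x_i))_i:v\in V\}$ has diagonal entries at most $2T'/m$. Hence
$$\mathbf E_\theta\|\Pi\theta\|_\infty\le\tau:=2\sqrt{T'\log(2m)/m}.$$
Now $|\sum_i\theta_iv(x_i)|\le\|\Pi\theta\|_\infty\sum_i|v(x_i)|$. Symmetrization and contraction bound the expected supremum of $m^{-1}\sum_i|v(x_i)|$ by $1+4R$. Thus $R\le\tau(1+4R)+T'/m^2$. For large $C_0$ we have $\tau\le1/8$, and the claim follows. ∎

Construct $\rho$ and $\eta\asymp\delta^{3/2}$ as in Theorem 1(a), using the sets in (D1). By (B7) and the choice of $\Gamma$,
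$$p\ge c\ \text{ on }F,\qquad p\ge c\delta^{1/2}\ \text{ on }G,\qquad\rho_X(G)\le C\delta^{1/2}\log(1/\delta).$$
Lemma 3 applies to $\mathbf 1_F\mathcal H$ with $T'=CT$, and to $\mathbf 1_G\mathcal H$ with $T'=CT\delta^{-1/2}$. Its condition on $m$ holds whenever the probability bound in Theorem 3 is positive, provided the constant there is large.

Let $\mathcal K$ be the set of $\eta$-minimizers. For $f\in\mathcal K$ we have $\mathcal E(f)\le\mathcal E(0)+\eta=1+\eta$. Since $L_0\ge1$ and $L_a(z)\ge|z|/3$,
$$\int_F|f|p\le C,\qquad\int_G|f|p\le3(\rho_X(G)+\eta)\le C\delta^{1/2}\log(1/\delta).$$
Symmetrization, contraction and Lemma 3 therefore give
$$\mathbf E\sup_{\mathcal K}|\mathcal E_D-\mathcal E|\le C\big(1+\delta^{1/4}\log(1/\delta)\big)\sqrt{\frac{T\log m}m}\le C\sqrt{\frac{T\log m}m}.$$
By Markov's inequality, the supremum is less than $\eta/2$ with the stated probability.

On this event, suppose that $f_D\notin\mathcal K$. A population minimizer $f^*$ exists by coercivity. The segment from $f^*$ to $f_D$ contains a function $f$ with $\mathcal E(f)=\mathcal E(f^*)+\eta$. Convexity gives $\mathcal E_D(f)\le\mathcal E_D(f^*)$, contradicting the deviation bound. Hence $f_D\in\mathcal K$ and $\Delta(f_D)\ge\eta$. ∎

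## Appendix E. Proof of Theorem 4

A mixture of rescaled hinge losses can be smooth. We choose a mixture whose pointwise minimizer is $f_\rho$ itself.

On the cubes $Q$ of a fine uniform grid, let $s$ take independent values $s_Q$ with density
$$\frac{2c_0}{t(1+t)^2}\quad(t\ge1),\qquad c_0=(2\log2-1)^{-1}.$$
Then $\mathbf P(s_Q\le2)=2c_0(\log\frac43-\frac16)>0.6$. On a sufficiently fine grid, $f_0=s/2$ gives the asserted nondegeneracy.

The loss $\Phi(z)=\mathbf E(1-s_Qz)_+$ has derivative $-c_0$ for $z\le0$, derivative $-c_0\frac{1-z}{1+z}$ on $[0,1]$, and derivative zero for $z\ge1$. Thus $\Psi_a(z)=\frac{1+a}2\Phi(z)+\frac{1-a}2\Phi(-z)$ satisfies
$$\Psi_a'(z)=c_0\,\frac{\pi z-a}{1+|\pi z|}.$$
Put $\bar{\mathcal E}(v)=\mathbf E_s\mathcal E(sv)=\int\Psi_{f_\rho}(v)\,d\rho_X$. With norms in $L^2_{\rho_X}$, integration gives
$$\bar{\mathcal E}(\pi v)-\bar{\mathcal E}(f_\rho)\ge\frac{c_0}4\|\pi v-f_\rho\|^2,\qquad\bar{\mathcal E}(v)-\bar{\mathcal E}(f_\rho)\le\frac{c_0}2\|v-f_\rho\|^2.\tag{E1}$$

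Let $W=\sup_{v\in\mathcal V}|\mathcal E(s\,\pi v)-\bar{\mathcal E}(\pi v)|$, and let $R\ge1$. The class $\pi\mathcal V$ is bounded and has pseudo-dimension at most $N$. By [15], it has an $R^{-2}$-net in $L^1_{\rho_X}$ of size at most $M=M(N,R)$, independently of $\rho$.

Replacing $s$ by $\min\{s,R\}$ changes $\mathbf EW$ by at most $2\mathbf E(s_Q-R)_+$. After this replacement, the risk at each net point is a sum of independent terms in $[0,(1+R)\rho_X(Q)]$, and $\rho_X(Q)\le4|Q|^{1/2}$. Hence
$$\mathbf EW\le2\mathbf E(s_Q-R)_++2/R+2M(1+R)|Q|^{1/4}.$$
Choose first $R$ and then the grid so that this is at most $c_0\varepsilon^2/4$. Neither choice depends on $\rho$.

Let $s\hat v$ be an $\eta$-minimizer, and fix $v\in\mathcal V$. Since $s\ge1$,
$$\mathcal E(s\,\pi\hat v)\le\mathcal E(s\hat v)\le\mathcal E(sv)+\eta .$$
Also $\Delta(s\hat v)\le\|\pi\hat v-f_\rho\|$. Applying the first bound in (E1) and letting $\eta\downarrow0$, we get
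$$\frac{c_0}4\Delta(s\mathcal V,\rho)^2\le\mathcal E(sv)-\bar{\mathcal E}(f_\rho)+W.$$
Taking expectations and using the second bound in (E1) gives $\mathbf E_s\Delta(s\mathcal V,\rho)^2\le2\|v-f_\rho\|^2+\varepsilon^2$. Jensen's inequality and the infimum over $v$ complete the proof. ∎
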